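\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}

\def\AD{\mathcal{A}(\mathcal{D})}
\def\Hinf{\mathcal{H}^{\infty}}
\def\Htwo{\mathcal{H}^{2}}
\def\F{\mathcal{F}}
\def\WF{\mathsf{H}}
\def\e{\mathbf{e}}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}

\begin{document}

\title{Wiener Filters for Strictly Positive Spectra Beyond H\"older Continuity -- Sharp Stability Thresholds and FIR Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strictly positive input spectrum, H\"older continuity of the spectral densities is known to give a stable causal Wiener filter which finite impulse response (FIR) filters approximate uniformly. Continuity alone does not. This paper locates the exact boundary, for arbitrary concave moduli of continuity and for matrix valued spectra. We assume that the input spectrum is uniformly positive definite and that the spectra depend polynomially, with Lipschitz coefficients, on finitely many bounded functions of the frequency, each with its own modulus. The filters of such a class are uniformly stable if and only if an explicit linear system of zero-forcing type has bounded solutions. For unrelated spectra, this means a Dini condition on the cross spectrum and no smoothness condition on the input spectrum. For coupled spectra, each of the conditions $\int_0^1\omega(s)^k\,ds/s<\infty$, $k=1,2,\dots$, occurs as an exact threshold. All filters of the class admit FIR approximation if and only if every function on which they depend has a Dini modulus, and the worst-case error is then determined up to constant factors.
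\end{abstract}

\section{Introduction}

The causal linear filter of least mean square error \cite{Wiener} is obtained from an input spectrum $\Phi$ and a cross spectrum $\Psi$ by a non-linear operation. How regular must these data be if the filter is to be stable, and how many taps does it take to realize it? Boche and Pohl \cite{BP1,BP2} proved, for scalar spectra with $\Phi>0$, that H\"older continuity of order $\alpha\in(0,1)$ gives a stable filter and an FIR approximation error $O(N^{-\alpha})$. They also showed that continuous spectra may give an unstable filter.

Between these two cases, the scalar building blocks are well understood. The Dini condition is the exact requirement on a modulus of continuity for conjugate functions to be continuous \cite{Zygmund,BS}. This settles the scalar whitening filter and the case of a white input; see \cite{PB} for a system theoretical account of the operators involved. Matrix factorization in H\"older classes is classical as well \cite{CG}. Recent work studies finite sections of the filtering problem \cite{Yang,KMS}. In \cite[Theorem~5]{KMS}, uniform convergence is obtained for absolutely summable correlations, and a rate for spectra with a H\"older continuous derivative. We know of no earlier necessary and sufficient condition on the moduli for the complete filter. Estimating its two factors one after the other does not yield one, because $\Phi$ and $\Psi$ are usually built from the same signals and channels, so that their irregularities can cancel.

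This paper gives such a condition, in the energy norm, for uniformly positive matrix spectra which depend polynomially on finitely many functions with prescribed moduli of continuity. Theorem~\ref{thm:main} reduces uniform stability to a finite linear system, and Theorem~\ref{thm:fir} gives the exact order of the worst-case FIR error. The H\"older theorem and the instability result of \cite{BP1} for the Wiener filter are special cases. The stability threshold is not always the Dini condition. For example, for $\Phi=1+f^2$ and $\Psi=f$ with $1\le f\le2$, it is the Dini condition for the \emph{square} of the modulus of $f$.

Three ideas come from elsewhere. The upper bounds use Havin's observation \cite{Havin} that multiplication by a bounded anti-analytic function, followed by the causal projection, preserves smoothness. The lower bound replaces the equation by a dynamical system in the logarithm of the scale, as Maz'ya and McOwen \cite{MM} did for elliptic equations. This system is analyzed with the Steiner point argument of Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}.

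\section{Notations \& Problem Statement}

\subsection{Systems and smoothness}

Frequency responses are $2\pi$-periodic matrix functions $F(t)\sim\sum_k\widehat F_ke^{ikt}$. We write $|\cdot|$ for the operator norm, $F^*$ for the pointwise adjoint and $\|F\|_\infty$ for the essential supremum of $|F|$. The norm $\|F\|_2$ is formed with the Frobenius norm and the measure $dt/2\pi$. The causal part $[F]^+$ retains the terms with $k\ge0$. Causal functions in $L^2$ form the space $\Htwo$, and their transfer functions are denoted by $F[z]=\sum_{k\ge0}\widehat F_kz^k$, $|z|<1$. A causal filter is \emph{stable} if $\|F\|_\infty=\sup_{|z|<1}|F[z]|$ is finite, i.e.\ if $F\in\Hinf$. Let $\epsilon_N(F)$ be the distance in this norm from $F$ to the causal FIR filters of degree $N$. It tends to zero exactly when $F$ lies in the disk algebra $\AD$ of continuous causal functions.

For a continuous $F$ we put
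\[
\omega_F(s)=\sup_{|t-t'|\le s}|F(t)-F(t')|,\qquad
\Omega_F(s)=\int_0^s\omega_F(\tau)\,\frac{d\tau}{\tau},
\]
and call $F$ \emph{Dini continuous} if $\Omega_F$ is finite. Since $\omega_F$ is subadditive, $\Omega_F(ns)\le n\Omega_F(s)$ for integers $n\geq 1$, and
\begin{equation}\label{eq:dyadic}
\omega_F(s)\le\sum_{k\ge0}\omega_F(2^{-k}s)\le C\,\Omega_F(s).
\end{equation}

Two standard means are needed \cite{Zygmund}. The Jackson kernel $J_N$ is a non-negative trigonometric polynomial of degree at most $N$ with mean one, and it satisfies
\begin{equation}\label{eq:jackson}
\int_{-\pi}^{\pi}\omega_F(|s|)J_N(s)\,ds\le C\,\omega_F(1/N).
\end{equation}
The de la Vall\'ee-Poussin mean $V_NF$ multiplies $\widehat F_k$ by a factor which is one for $|k|\le N$, zero for $|k|\ge2N$, and linear in between. It satisfies $\|V_NF\|_\infty\le3\|F\|_\infty$. So $E_N(F):=\|F-V_NF\|_\infty$ is at most four times the distance from $F$ to any trigonometric polynomial of degree $N$. For causal $F$ this gives
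\begin{equation}\label{eq:vp}
\epsilon_{2N}(F)\le E_N(F)\le4\,\epsilon_N(F).
\end{equation}

\subsection{Wiener filtering}

Let $\Phi$ be the $d\times d$ spectral density of the observed process, and $\Psi\in L^2$ the $q\times d$ cross spectral density between the desired and the observed process. Throughout, $\Phi$ is bounded and $\Phi\ge\delta I$ with $\delta>0$. By the matrix factorization theorem \cite{WM}, $\Phi=\Phi_+\Phi_+^*$ with $\Phi_+,\Phi_+^{-1}\in\Hinf$. The whitening filter, the estimation filter and the Wiener filter are
\[
H_W=\Phi_+^{-1},\qquad H_E=[\Psi H_W^*]^+,\qquad H=\WF(\Phi,\Psi):=H_EH_W .
\]
From $H_W^*H_W=\Phi^{-1}$ we get $\|H_W\|_\infty\le\delta^{-1/2}$. The operator $K\mapsto[K\Phi]^+$ on $\Htwo$ is self-adjoint and bounded below by $\delta$, and $H$ is the unique solution in $\Htwo$ of the Wiener--Hopf equation
\begin{equation}\label{eq:wh}
[H\Phi]^+=[\Psi]^+ .
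\end{equation}
Consequently, for every constant matrix $W$,
\begin{equation}\label{eq:shift}
\|H\|_2\le\delta^{-1}\|\Psi\|_2,\qquad H-W=\WF(\Phi,\Psi-W\Phi).
\end{equation}

\subsection{Classes of spectral densities}
\label{sec:model}

A \emph{model} consists of the following data.
\begin{itemize}
\item A compact box $Q\subset\mathbb R^m$ with non-empty interior.
\item Matrix polynomials $\phi(t,x)$ and $\psi(t,x)$ in $x\in\mathbb R^m$ of degree at most $p$, where $p\ge1$. Their coefficients are periodic Lipschitz functions of $t$, and $\phi(t,x)\ge\delta I$ for all $t$ and all $x\in Q$.
\item Moduli $\omega_1,\dots,\omega_m$, i.e.\ continuous, concave, non-decreasing functions on $[0,\infty)$ which vanish at $0$ and only there.
\end{itemize}
We put $\Omega_j(s)=\int_0^s\omega_j(\tau)\,d\tau/\tau$ and call $\omega_j$ a \emph{Dini modulus} if this is finite. A continuous periodic function $f$ with values in $Q$ determines
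\[
\Phi_f(t)=\phi(t,f(t)),\qquad\Psi_f(t)=\psi(t,f(t)),\qquad H_f=\WF(\Phi_f,\Psi_f).
\]
Its components may be signal spectra, noise spectra, channel gains, or simply the real and imaginary parts of the entries of $\Phi$ and $\Psi$. The problem is to decide stability and FIR approximability on the class
\[
\F=\{f:\ f(t)\in Q\text{ for all }t,\ \ \omega_{f_j}\le\omega_j\text{ for }j=1,\dots,m\}.
\]

With the supremum metric, $\F$ is compact. A property holds for \emph{typical} $f$ if it fails only on a set of first Baire category in $\F$; it then holds on a dense set. We call $f\in\F$ \emph{regular}, with margin $\kappa>0$, if it is Lipschitz, takes its values in the interior of $Q$, and has $\omega_{f_j}\le(1-\kappa)\omega_j$ for all $j$. The functions $(1-\kappa)J_N*f+\kappa x_0$, with $x_0$ the center of $Q$, show that regular elements are dense. Finally, \eqref{eq:wh} gives
\begin{equation}\label{eq:diff}
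H_{f'}-H_f=\WF\big(\Phi_{f'},\ \Psi_{f'}-\Psi_f-H_f(\Phi_{f'}-\Phi_f)\big).
\end{equation}
By \eqref{eq:shift}, the map $f\mapsto H_f$ is therefore continuous into $\Htwo$. Hence $\|H_f\|_\infty$ and $E_N(H_f)$ are lower semicontinuous on $\F$.

In Sections~\ref{sec:white} and~\ref{sec:est}, the constants $C$ are absolute. In particular they do not depend on $d$, $q$ or $\|\Phi\|_\infty$. Afterwards, the positive constants $c$ and $C$ may depend on the model.

\section{Properties of the whitening filter}
\label{sec:white}

We begin with general estimates which involve no model. For matrix spectra there is no exponential formula for $\Phi_+$, but the Dini condition still suffices.

\begin{theorem}\label{thm:white}
Let $\Phi\ge\delta I$ be Dini continuous. Then $\Phi_+,H_W\in\AD$, and for $N\ge3$
\[
E_N(\Phi_+)\le C\delta^{-1/2}\,\Omega_\Phi(1/N),\qquad
E_N(H_W)\le C\delta^{-3/2}\,\Omega_\Phi(1/N).
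\]
\end{theorem}

The proof rests on a quantitative form of the observation from \cite{Havin}.

\begin{lemma}\label{lem:havin}
Let $F$ be Dini continuous and $G\in\Hinf$. Then $K=[FG^*]^+$ lies in $\AD$, and $E_N(K)\le C\|G\|_\infty\Omega_F(1/N)$ for $N\ge1$.
\end{lemma}

\begin{IEEEproof}
On the non-negative integers, the multiplier of $V_{2n}-V_n$ is the sum of two triangles of half-width $n$. They are centered at $2n$ and $3n$ and have heights $1$ and $1/2$. Each is the multiplier of a modulated Fej\'er kernel times its height. Thus $(V_{2n}-V_n)K$ is the convolution of $FG^*$ with a kernel of $L^1$-norm at most $3/2$ whose frequencies exceed $n$. This kernel annihilates $(J_n*F)G^*$. By \eqref{eq:jackson},
\[
\|(V_{2n}-V_n)K\|_\infty\le\tfrac32\|F-J_n*F\|_\infty\|G\|_\infty\le C\|G\|_\infty\,\omega_F(1/n).
\]
Now sum over $n=2^kN$, $k\ge0$, using \eqref{eq:dyadic} and the convergence $V_nK\to K$ in $L^2$.
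\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:white}]
Since $\Phi_+=[\Phi H_W^*]^+$, the lemma gives the assertion on $\Phi_+$. Let $n=\lfloor N/3\rfloor$ and $Y=J_n*\Phi^{-1}$. Then $\|Y\|_\infty\le\delta^{-1}$, and
\[
I-\Phi(t)Y(t)=\frac1{2\pi}\int_{-\pi}^{\pi}J_n(s)\big(\Phi(t-s)-\Phi(t)\big)\Phi(t-s)^{-1}ds
\]
has norm at most $C\delta^{-1}\omega_\Phi(1/n)$. Because $H_W\Phi=\Phi_+^*$,
\[
H_W-(V_n\Phi_+)^*Y=H_W(I-\Phi Y)+(\Phi_+-V_n\Phi_+)^*Y .
\]
The right side has norm at most $C\delta^{-3/2}\Omega_\Phi(1/n)$. As $(V_n\Phi_+)^*Y$ has degree at most $N$ and $n\ge N/5$, the assertion on $H_W$ follows.
\end{IEEEproof}

\section{Properties of the estimation filter}
\label{sec:est}

The estimation filter is formed from both spectra. Nevertheless, the following bounds need no smoothness of $\Phi$.

\begin{theorem}\label{thm:est}
Let $\Phi\ge\delta I$ be bounded and measurable, and let $\Psi$ be continuous.
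\begin{enumerate}
\item[(a)] For every frequency $\theta$ and $0\le\rho<1$,
\[
\big|H_E[\rho e^{i\theta}]\big|\le\delta^{-1/2}\Big(|\Psi(\theta)|+\frac12\int_{-\pi}^{\pi}|\Psi(\theta+s)-\Psi(\theta)|\,\frac{ds}{|s|}\Big).
\]
\item[(b)] If $\Psi$ is Dini continuous, then $H_E\in\AD$ and $E_N(H_E)\le C\delta^{-1/2}\Omega_\Psi(1/N)$.
\item[(c)] If in addition $\Psi(t)=0$ for $a\le|t|\le\pi$, where $0<a\le1$, then
\[
|H_E(t)|\le C\delta^{-1/2}\,\Omega_\Psi(a)\min\{1,a/|t|\},\qquad|t|\le\pi .
\]
\end{enumerate}
\end{theorem}

Since $\|H_W\|_\infty\le\delta^{-1/2}$, parts (a) and (c) also hold for $H$, with $\delta^{-1}$ in place of $\delta^{-1/2}$. We use them in this form below. Together with Theorem~\ref{thm:white} we obtain:

\begin{corollary}\label{cor:dini}
Let $\Phi\ge\delta I$ be bounded, let $\Psi$ be Dini continuous, and put $M_\Psi=\|\Psi\|_\infty+\Omega_\Psi(\pi)$. Then $\|H\|_\infty\le M_\Psi/\delta$. If $\Phi$ is Dini continuous as well, then $H\in\AD$ and, for $N\ge12$,
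\[
E_N(H)\le C\big(\delta^{-1}\Omega_\Psi(1/N)+\delta^{-2}M_\Psi\,\Omega_\Phi(1/N)\big).
\]
\end{corollary}

Indeed, (a) gives $\|H_E\|_\infty\le\delta^{-1/2}M_\Psi$. For $n=\lfloor N/4\rfloor$, the polynomial $V_nH_E\cdot V_nH_W$ has degree at most $N$ and differs from $H$ by at most $E_n(H_E)\|H_W\|_\infty+3\|H_E\|_\infty E_n(H_W)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}]
We have
\begin{equation}\label{eq:cauchy}
H_E[z]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Psi(t)H_W(t)^*}{1-ze^{-it}}\,dt .
\end{equation}
If $\Psi$ is replaced by the constant $\Psi(\theta)$, the right side becomes $\Psi(\theta)H_W[0]^*$. For the difference we use $|1-\rho e^{is}|\ge|\sin(s/2)|\ge|s|/\pi$, valid for $|s|\le\pi$. This proves (a). Part (b) is Lemma~\ref{lem:havin}.

In (c) we have $\|\Psi\|_\infty\le\omega_\Psi(a)\le C\Omega_\Psi(a)$. So every Fourier coefficient of $H_E$ has norm at most $C\delta^{-1/2}a\,\Omega_\Psi(a)$. For $N=\lceil1/a\rceil$, both $\|V_NH_E\|_\infty$ and $E_N(H_E)$ are then at most $C\delta^{-1/2}\Omega_\Psi(a)$. For $2a\le|t|\le\pi$, the additional factor $a/|t|$ follows directly from \eqref{eq:cauchy}.
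\end{IEEEproof}

\section{Properties of the Wiener Filter}

\subsection{The stability criterion}

Fix a model. For a multi-index $\beta$ put $\omega^\beta=\prod_j\omega_j^{\beta_j}$. We call $\beta$ \emph{rough} if
\[
1\le|\beta|\le p\qquad\text{and}\qquad\int_0^1\omega^\beta(s)\,\frac{ds}{s}=\infty .
\]
At a point $(t,x)$, consider the following linear system for a $q\times d$ matrix $W$:
\begin{equation}\label{eq:zf}
W\,\partial_x^\beta\phi(t,x)=\partial_x^\beta\psi(t,x)\qquad\text{for all rough }\beta .
\end{equation}
Let $w(t,x)$ be the least norm of a solution, with $w(t,x)=\infty$ if there is none, and put $w_f=\sup_tw(t,f(t))$. Bounded sequences of solutions have convergent subsequences. Hence $w$ and $f\mapsto w_f$ are lower semicontinuous.

\begin{theorem}\label{thm:main}
For every model as in Section~\ref{sec:model} there is a constant $C$ such that
\begin{align}
\|H_f\|_\infty&\le C\,(1+w_f)&&\text{for every }f\in\F,\label{eq:upper}\\
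w_f&\le C\,\|H_f\|_\infty&&\text{for typical }f\in\F.\label{eq:lower}
\end{align}
Moreover, $\sup_{f\in\F}\|H_f\|_\infty<\infty$ if and only if $w$ is bounded on $\mathbb R\times Q$.
\end{theorem}

In the latter case we call the class \emph{uniformly stable}. If $w_f=\infty$ for all $f$, the typical filter is unstable. Inequality \eqref{eq:lower} cannot then hold for every $f$, because a Lipschitz $f$ always gives a stable filter.

System \eqref{eq:zf} is a zero-forcing condition. Suppose that a scalar source with spectrum $x_j$, uncorrelated with all others, enters the observation through a column $T$ and the desired signal through a column $U$. Then $\partial_j\phi=TT^*$ and $\partial_j\psi=UT^*$. If $\omega_j$ is not a Dini modulus, \eqref{eq:zf} requires $WT=U$ wherever $T\neq0$.

Three consequences precede the proof. In each of them, the typical filter is unstable whenever the stated condition fails. The first concerns the setting of \cite{BP1}, in which the two spectra are unrelated.

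\begin{corollary}\label{cor:free}
Let $\phi=x_1$ and $\psi=x_2+ix_3$, with $x_1>0$ on $Q$ and $\omega_2=\omega_3$. The class is uniformly stable if and only if the modulus $\omega_2$ of the cross spectrum is a Dini modulus, whatever $\omega_1$ is.
\end{corollary}

Indeed, $W=0$ solves \eqref{eq:zf} if $\omega_2$ is a Dini modulus. Otherwise \eqref{eq:zf} contains the equation $W\cdot0=1$.

Next, a signal with spectrum $f_1$ is observed through a channel $T$ in noise with spectrum $f_2$.

\begin{corollary}\label{cor:eq}
Let $T\not\equiv0$ be a scalar Lipschitz function, $\phi=|T(t)|^2x_1+x_2$, $\psi=\overline{T(t)}\,x_1$ and $Q\subset(0,\infty)^2$. The class is uniformly stable if and only if either $\omega_1$ is a Dini modulus, or $\omega_2$ is a Dini modulus and $T$ vanishes at no frequency.
\end{corollary}

Here a rough noise spectrum imposes $W=0$, and a rough signal spectrum imposes $W=1/T(t)$ wherever $T(t)\ne0$. These two demands are incompatible. The second alone has bounded solutions exactly when $T$ has no zero.

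Finally, a white signal is observed by $d$ sensors in white noise, and the irregular quantity is the channel gain.

\begin{corollary}\label{cor:power}
Let $Q=[1,2]$, $T(x)=(x,x^2,\dots,x^d)^{\top}$, $\phi=I+TT^{\top}$ and $\psi=T^{\top}$. The class is uniformly stable if and only if
\[
\int_0^1\omega_1(s)^{\max\{d,2\}}\,\frac{ds}{s}<\infty .
\]
\end{corollary}

\begin{IEEEproof}
The rough orders are $1,\dots,n$ for some $n\le2d$, and the case $n=0$ is trivial. For $d=1$, the equations of orders one and two are $2xW=1$ and $2W=0$. So bounded solutions exist if $n=1$, and no solution exists if $n=2$.

Let $d\ge2$ and $\chi(y)=1-WT(y)$. As $W$ varies, $\chi$ runs through all polynomials of degree at most $d$ with $\chi(0)=1$. Since $\psi-W\phi=\chi T^{\top}-W$, system \eqref{eq:zf} says that the derivatives of orders $1,\dots,n$ of $y^k\chi(y)$ vanish at $x$, for $k=1,\dots,d$. The first derivatives for $k=1,2$ force $\chi(x)=0$. So \eqref{eq:zf} holds exactly when $\chi$ has a zero of order at least $n+1$ at $x$. For $n\ge d$ this is impossible. For $n<d$, the choice $\chi(y)=(1-y/x)^d$ gives bounded solutions.
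\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:upper}]
Let $w_f<\infty$, fix $\theta$, and let $W$ solve \eqref{eq:zf} at $(\theta,f(\theta))$ with $|W|\le w_f$. Put $\widetilde\Psi=\Psi_f-W\Phi_f$. The Taylor expansion of $\psi(\theta,\cdot)-W\phi(\theta,\cdot)$ at $f(\theta)$ has no rough terms. Therefore
\[
|\widetilde\Psi(\theta+s)-\widetilde\Psi(\theta)|\le C(1+|W|)\Big(|s|+\sum_\beta\omega^\beta(|s|)\Big),
\]
where the sum runs over those $\beta$ with $1\le|\beta|\le p$ which are not rough. By \eqref{eq:shift} and Theorem~\ref{thm:est}(a), $|H_f[\rho e^{i\theta}]-W|\le C(1+w_f)$ for all $\rho<1$.
\end{IEEEproof}

\subsection{Narrow-band perturbations}

For the converse we perturb $f$ in ever narrower bands around one frequency, which after a translation is $t=0$. Each perturbation moves the value $H_f(0)$ almost isometrically. If all values reached in this way stay bounded, the isometries must almost fix a common point, and this point will solve \eqref{eq:zf}.

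Write $\phi(x)=\phi(0,x)$ and $\psi(x)=\psi(0,x)$. Let $\mathcal E_x$ be the real Euclidean space of complex $q\times d$ matrices $h$, normed by the Frobenius norm of $h\phi(x)^{1/2}$. These norms are equivalent to $|\cdot|$, uniformly in $x\in Q$. Put
\[
P_{x,h}(u)=\psi(x+u)-\psi(x)-h\big(\phi(x+u)-\phi(x)\big).
\]
A \emph{block} at $x$, of width $a\le1$ and size $\sigma\le1$, is a Dini continuous function $b$ with values in $Q-x$ which vanishes for $a\le|t|\le\pi$ and has $\Omega_b(a)\le\sigma$. Then $\|b\|_\infty\le C\sigma$. With a block we associate
\[
\Phi^b(t)=\phi(x+b(t)),\qquad r(t)=P_{x,h}(b(t)),\qquad K=\WF(\Phi^b,r),
\]
and the affine map $g_{x,b}(h)=h+K(0)$. By Corollary~\ref{cor:dini}, $K\in\AD$. By Theorem~\ref{thm:est}(c),
\begin{equation}\label{eq:K}
|K(t)|\le C\,\Omega_r(a)\min\{1,a/|t|\}\le C\sigma(1+|h|)\min\{1,a/|t|\}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $b$ be a block at $x$ of width $a$ and size $\sigma$.
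\begin{enumerate}
\item[(i)] Let $f$ be $L$-Lipschitz with $4\le L\le1/a$ and $f(0)=x$. If $f$ and $f+b$ take their values in $Q$, then
\[
\big|H_{f+b}(0)-g_{x,b}(H_f(0))\big|\le C\sigma\sqrt{La}\,\log L .
\]
\item[(ii)] There is an affine isometry $\tilde g$ of $\mathcal E_x$ onto $\mathcal E_{x+b(0)}$ with $|g_{x,b}(h)-\tilde g(h)|\le C\sqrt a\,|h|$ for all $h$.
\item[(iii)] If $b(0)=0$, then
\[
\Big|g_{x,b}(h)-h-\frac1{2\pi i}\int_{-a}^ar(t)\,\frac{dt}t\;\phi(x)^{-1}\Big|\le C(\sigma+a)\int_{-a}^a|r(t)|\,\frac{dt}{|t|}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The spectra $\Phi_f,\Psi_f$ are bounded by $C$ and are $CL$-Lipschitz. Corollary~\ref{cor:dini} gives $\|H_f\|_\infty\le C\log L$ and $E_N(H_f)\le CN^{-1}L\log L$. Let $h=H_f(0)$ and $0<|t|\le1$. Bernstein's inequality for $V_NH_f$, with $N=\lceil12\sqrt{L/|t|}\,\rceil$, yields
\[
|H_f(t)-h|\le2E_N(H_f)+6N|t|\,\|H_f\|_\infty\le C\sqrt{L|t|}\,\log L .
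\]
By \eqref{eq:wh}, the function $H_{f+b}-H_f-K\in\AD$ equals $\WF(\Phi_{f+b},r_1+r_2)$, where
\[
r_1=\Psi_{f+b}-\Psi_f-H_f(\Phi_{f+b}-\Phi_f)-r,\qquad r_2=K(\Phi^b-\Phi_{f+b}).
\]
The $x$-gradients of $\phi$ and $\psi$ are Lipschitz in $(t,x)$, so
\[
|r_1(t)|\le C|b(t)|\big((1+|h|)L|t|+|H_f(t)-h|\big).
\]
Also $|\Phi^b(t)-\Phi_{f+b}(t)|\le C\min\{1,L|t|\}$. With \eqref{eq:K} and $La\le1$ we obtain
\[
|r_1(t)|+|r_2(t)|\le C\sigma\log L\,\sqrt{L|t|}\,\min\{1,a/|t|\},\qquad|t|\le\pi .
\]
Theorem~\ref{thm:est}(a) at $\theta=0$ now gives (i).

(ii) Let $A=\phi(x)$, $A'=\phi(x+b(0))$, and let $G$ be the whitening filter of $\Phi^b$. Put
\[
Z=\WF(\Phi^b,A)=A\widehat G_0^*\,G=I+\WF(\Phi^b,A-\Phi^b).
\]
The linear part of $g_{x,b}$ is $h\mapsto hZ(0)$. From $G\Phi^bG^*=I$ we get
\[
Z(0)A'Z(0)^*=A\widehat G_0^*\widehat G_0A=\widehat Z_0A .
\]
By \eqref{eq:shift}, $|\widehat Z_0-I|\le C\|A-\Phi^b\|_2\le C\sqrt a$. Thus $\Theta=A^{-1/2}Z(0)A'^{1/2}$ satisfies $|\Theta\Theta^*-I|\le C\sqrt a$. Its polar decomposition provides a unitary $U$ with $|\Theta-U|\le C\sqrt a$. Take $\tilde g(h)=g_{x,b}(0)+hA^{1/2}UA'^{-1/2}$.

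(iii) Since $r$ is Dini continuous and $r(0)=0$, dominated convergence in \eqref{eq:cauchy} gives
\[
K(0)=\frac1{2\pi}\int_{-a}^a\frac{r(t)\,G(t)^*G(0)}{1-e^{-it}}\,dt .
\]
The matrix $\widehat G_0$ is invertible, so $G(t)^*G(0)=\Phi^b(t)^{-1}Z(t)^{-1}Z(0)$. Theorem~\ref{thm:est}(c) gives $\|Z-I\|_\infty\le C\sigma$. Hence $|G(t)^*G(0)-A^{-1}|\le C\sigma$ for small $\sigma$. The same holds for all other $\sigma$, because the left side is at most $2/\delta$. It remains to use $(1-e^{-it})^{-1}=(1+O(|t|))/(it)$.
\end{IEEEproof}

The almost fixed point is supplied by the next lemma. Its proof adapts the telescoping argument for nested convex bodies in \cite[Theorem~2.1]{BKLLS}.

\begin{lemma}\label{lem:steiner}
Let $O_k$ be non-empty subsets of the ball $\|h\|\le M$ in a Euclidean space of dimension $n$. Let $\Gamma_k$ be sets of affine isometries, each containing the identity. Suppose that for $g\in\Gamma_k$ every point of $g(O_k)$ is within distance $\zeta_k$ of $O_{k+1}$, and that $\sum_k\zeta_k<\infty$. Then there is a convergent sequence $W_k$ with $\|W_k\|\le nM$ and
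\[
\sum_k\ \sup_{g\in\Gamma_k}\|g(W_k)-W_k\|<\infty .
\]
\end{lemma}

\begin{IEEEproof}
For a bounded set $O$ let $s_O(\xi)=\sup_{h\in O}\langle h,\xi\rangle$. With the uniform probability measure on the unit sphere, define the mean $\bar s(O)=\int s_O(\xi)\,d\xi$ and the Steiner point $\mathrm{St}(O)=n\int s_O(\xi)\,\xi\,d\xi$. Every affine isometry $g$ satisfies $\bar s(gO)=\bar s(O)$ and $\mathrm{St}(gO)=g(\mathrm{St}(O))$. Put $W_k=\mathrm{St}(O_k)$. For $g\in\Gamma_k$ the function $s_{O_{k+1}}+\zeta_k-s_{gO_k}$ is non-negative. Multiplying it by $n\xi$ and integrating gives
\[
\|W_{k+1}-g(W_k)\|\le n\big(\bar s(O_{k+1})-\bar s(O_k)+\zeta_k\big).
\]
The right side is summable, since $|\bar s(O_k)|\le M$. Taking for $g$ the identity shows that $W_k$ converges. The triangle inequality gives the rest.
\end{IEEEproof}

\subsection{Necessity of the criterion}

We now complete the proof of Theorem~\ref{thm:main}. The main step is the following local statement.

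\begin{lemma}\label{lem:local}
Let $f$ be regular, and let $\|H_{f'}\|_\infty\le M$ for all $f'$ in a neighborhood of $f$ in $\F$. Then $w_f\le CM$.
\end{lemma}

\begin{IEEEproof}
All constants are unchanged by translations in $t$. So it suffices to bound $w(0,x)$ for $x=f(0)$. Let $\kappa$ be the margin of $f$, and let $\eta\in(0,1)$ be a small constant depending only on the model.

\emph{Step 1: The perturbations.} For $k\ge1$ put $\ell_k=\lceil k^{1/p}\rceil$. Define scales by $a_{1,0}=1$ and
\[
a_{k,i}=2^{-i\ell_k}a_{k,0}\quad(i=1,\dots,4),\qquad a_{k+1,0}=a_{k,4},
\]
and amplitudes by
\[
c_{k,j}=\frac{\kappa}{12}\,\omega_j(a_{k,4}),\qquad c'_{k,j}=\min\{c_{k,j},\,\eta/\ell_k\},\qquad B_k=\prod_{j=1}^m[0,c_{k,j}].
\]
Let $\chi_a$ be equal to one for $|t|\le a/2$, zero for $a\le|t|\le\pi$, and linear in between. Let $\lambda_k$ be equal to $\chi_{a_{k,2}}-\chi_{a_{k,3}}$ on $[0,\pi]$ and zero on $[-\pi,0]$.

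A \emph{move} of level $k$ is given by $u\in B_k$ and $v=\tau\e_j$, where $\e_j$ is any coordinate vector and $0\le\tau\le c'_{k,j}$. It adds, one after the other, the three functions
\[
b_1=u\,\chi_{a_{k,1}},\qquad b_2=v\,\lambda_k,\qquad b_3=-u\,\chi_{a_{k,4}} .
\]
We use only levels $k\ge k_0$, with $k_0$ large. Then these are blocks at $x$, $x+u$ and $x+u$, of widths $a_{k,1}$, $a_{k,2}$ and $a_{k,4}$. The first and third have size $2|u|$. The second has size $C\eta$, since $\Omega_{b_2}(a_{k,2})\le C|v|\ell_k$.

The sum $b_1+b_2+b_3$ vanishes unless $a_{k,4}/2<|t|<a_{k,1}$, and these sets are disjoint for different $k$. Its $j$-th component has values in $[0,2c_{k,j}]$ and Lipschitz constant at most $6c_{k,j}/a_{k,4}$. By concavity of $\omega_j$, its modulus of continuity is at most $\kappa\omega_j/2$. At any two given points, at most two levels contribute. So the sum of finitely many moves of different levels has moduli at most $\kappa\omega_j$.

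Let $\F_k$ consist of all functions obtained from $f$ by one move of each level $k_0,\dots,k-1$. For large $k_0$, every $f'\in\F_k$ lies in $\F$ and in the given neighborhood, and $f'(0)=x$. Therefore the sets
\[
O_k=\{H_{f'}(0):f'\in\F_k\}
\]
are bounded by $M$.

\emph{Step 2: An almost fixed point.} For a move of level $k$ put
\[
g_1=g_{x,b_1},\qquad g_2=g_{x+u,b_2},\qquad g_3=g_{x+u,b_3},\qquad g^{u,v}=g_3\circ g_2\circ g_1 .
\]
By \eqref{eq:K}, $|g_i(h)|\le C(1+|h|)$. Let $f'\in\F_k$. If $k_0$ is large, the functions $f'$, $f'+b_1$ and $f'+b_1+b_2$ take their values in $Q$ and are Lipschitz with constants $1/a_{k,0}$, $1/a_{k,1}$ and $1/a_{k,3}$. So Lemma~\ref{lem:block}(i) applies three times, each time with $La=2^{-\ell_k}$ and $\log L\le Ck^2$. It gives
\[
\big|H_{f'+b_1+b_2+b_3}(0)-g^{u,v}(H_{f'}(0))\big|\le C\zeta_k,\qquad\zeta_k=k^2\,2^{-\ell_k/2}.
\]
By Lemma~\ref{lem:block}(ii), $g^{u,v}(h)$ differs by at most $C\zeta_k(1+|h|)$ from the value of an affine isometry of $\mathcal E_x$. The map $g^{0,0}$ is the identity, and $\sum_k\zeta_k<\infty$. Lemma~\ref{lem:steiner} therefore yields matrices $W_k\to W$ with $|W_k|\le CM$ and
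\begin{equation}\label{eq:sum}
\sum_k\Delta_k<\infty,\qquad\Delta_k:=\sup_{u,v}|g^{u,v}(W_k)-W_k| ,
\end{equation}
where the supremum runs over the moves of level $k$.

\emph{Step 3: From displacements to derivatives.} Fix a large $k$. Put $P=P_{x,W_k}$, $S=\max_{B_k}|P|$ and $c_k^\beta=\prod_jc_{k,j}^{\beta_j}$. We use Markov's inequality in the form
\begin{equation}\label{eq:markov}
c_k^\beta\max_{B_k}|\partial^\beta\Pi|\le C\max_{B_k}|\Pi|
\end{equation}
for polynomials $\Pi$ of degree at most $p$. It follows by rescaling $B_k$ to the unit cube.

Fix $u\in B_k$ and $j$, and put $W'=g_1(W_k)$. By \eqref{eq:markov}, $P(b_1(t))$ is Lipschitz with constant $CS/a_{k,1}$. The first inequality in \eqref{eq:K} gives
\begin{equation}\label{eq:Wprime}
|W'-W_k|\le CS .
\end{equation}
Next, $g_3(g_2(W'))-g_3(W')=g^{u,v}(W_k)-g^{u,0}(W_k)$. The linear part of $g_3$ has a uniformly bounded inverse, by Lemma~\ref{lem:block}(ii). Hence $|g_2(W')-W'|\le C\Delta_k$ for every admissible $v$.

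Let $P'=P_{x+u,W'}$. Choose $v=\tau\e_j$, $0\le\tau\le c'_{k,j}$, so that $S'=|P'(v)|$ is maximal. The function $r(t)=P'(v\lambda_k(t))$ is bounded by $S'$, equals $P'(v)$ on $[a_{k,3},a_{k,2}/2]$, and vanishes outside $[a_{k,3}/2,a_{k,2}]$. Thus
\[
\Big|\int r(t)\,\frac{dt}t\Big|\ge(\ell_k-3)S'\log2,\qquad\int|r(t)|\,\frac{dt}{|t|}\le(\ell_k+1)S'\log2 .
\]
For small $\eta$ and large $k$, Lemma~\ref{lem:block}(iii) gives $|g_2(W')-W'|\ge c\,\ell_kS'$. So $S'\le C\Delta_k/\ell_k$.

For every $\tau\in[0,c'_{k,j}]$ we have
\[
P(u+\tau\e_j)-P(u)=P'(\tau\e_j)+(W'-W_k)\big(\phi(x+u+\tau\e_j)-\phi(x+u)\big).
\]
By \eqref{eq:Wprime}, this has norm at most $C\Delta_k/\ell_k+Cc'_{k,j}S$. Apply Markov's inequality in the variable $\tau$. Since $u\in B_k$ was arbitrary,
\begin{equation}\label{eq:grad}
\max_{B_k}|\partial_jP|\le\frac{C\Delta_k}{\ell_kc'_{k,j}}+CS .
\end{equation}
For large $k$ we have $c_{k,j}\le\ell_kc'_{k,j}\le1$. As $P(0)=0$, it follows that
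\[
S\le\sum_jc_{k,j}\max_{B_k}|\partial_jP|\le C\Delta_k+CS\sum_jc_{k,j}.
\]
The last sum tends to zero, so $S\le C\Delta_k$ for large $k$. The term $CS$ in \eqref{eq:grad} can therefore be absorbed in the first term. Applying \eqref{eq:markov} to $\partial_jP$, we find for every $\beta$ with $1\le|\beta|\le p$
\begin{equation}\label{eq:jet}
\mu_k\,\big|\partial^\beta\psi(x)-W_k\,\partial^\beta\phi(x)\big|\le C\Delta_k,\qquad
\mu_k:=\max_{j:\,\beta_j\ge1}\ \ell_k\,c'_{k,j}\,c_k^{\beta-\e_j}.
\end{equation}

\emph{Step 4: Divergence.} We claim that $\sum_k\mu_k=\infty$ if $\beta$ is rough. Suppose first that for every large $k$ there is a $j$ with $\beta_j\ge1$ and $c_{k,j}\le\eta/\ell_k$. Then $\mu_k\ge\ell_kc_k^\beta$, and the claim follows from
\[
\int_{a_{k+1,4}}^{a_{k,4}}\omega^\beta(s)\,\frac{ds}s\le4\ell_{k+1}\,\omega^\beta(a_{k,4})\le8\,(12/\kappa)^{|\beta|}\,\ell_kc_k^\beta .
\]
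Otherwise there are infinitely many $k$ such that $c_{k,j}>\eta/\ell_k$ whenever $\beta_j\ge1$. For such $k$, monotonicity gives $\mu_i\ge\ell_i(\eta/\ell_k)^p$ for all $i\le k$. Thus
\[
\sum_{k/2\le i\le k}\mu_i\ge c\,k\,\ell_k^{1-p}\ge c\,k^{1/p},
\]
and the claim holds again.

Since $W_k\to W$, the claim together with \eqref{eq:sum} and \eqref{eq:jet} shows that $W$ solves \eqref{eq:zf} at $(0,x)$. Hence $w(0,x)\le|W|\le CM$.
\end{IEEEproof}

\begin{IEEEproof}[End of the proof of Theorem~\ref{thm:main}]
For $M>0$ the set $\mathcal B_M=\{f\in\F:\|H_f\|_\infty\le M\}$ is closed, so its boundary is nowhere dense. Regular elements are dense in its interior. By Lemma~\ref{lem:local} and lower semicontinuity, $w_f\le CM$ on the whole interior. If $f$ lies on the boundary of no $\mathcal B_M$ with rational $M$, then $w_f\le CM$ for every rational $M>\|H_f\|_\infty$. This proves \eqref{eq:lower}.

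If the class is uniformly stable, then $\mathcal B_M=\F$ for some $M$. So $w_f\le CM$ for every $f$, and constant functions $f$ show that $w$ is bounded. The converse follows from \eqref{eq:upper}.
\end{IEEEproof}

\section{FIR Approximation}

Cancellation between the spectra can keep the filters stable far below the Dini condition. We now show that it does not help FIR approximation, unless it removes the irregular component from the filter altogether. Call an index $j$ \emph{active} if two elements of $\F$ which differ only in the $j$-th component can have different Wiener filters.

\begin{theorem}\label{thm:fir}
Consider a model as in Section~\ref{sec:model} with at least one active index.
\begin{enumerate}
\item[(a)] If $\omega_j$ is a Dini modulus for every active $j$, then $H_f\in\AD$ for all $f\in\F$, and for all large $N$
\[
c\sum_{j\text{ active}}\Omega_j(1/N)\ \le\ \sup_{f\in\F}\epsilon_N(H_f)\ \le\ C\sum_{j\text{ active}}\Omega_j(1/N).
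\]
The de la Vall\'ee-Poussin means $V_{\lfloor N/2\rfloor}H_f$ achieve the upper bound.
\item[(b)] Otherwise $H_f\notin\AD$ for typical $f\in\F$.
\end{enumerate}
\end{theorem}

Without active indices, $H_f$ is a single element of $\AD$, by Corollary~\ref{cor:dini}. In Corollary~\ref{cor:free} all indices are active, as constant spectra show. For the moduli $Ls^\alpha$, $0<\alpha\le1$, the worst-case error is then of exact order $N^{-\alpha}$. For $\alpha<1$, Bernstein's inverse theorem \cite{Zygmund} turns this into the H\"older continuity of $H$ proved in \cite{BP1}. For moduli which behave like $(\log\frac1s)^{-\alpha}$ with $\alpha>1$, the exact order is $(\log N)^{1-\alpha}$. If the cross spectrum has a Dini modulus and the input spectrum does not, then all filters are stable, but the typical one has no uniform FIR approximation.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fir}]
\emph{Upper bound.} Replace the inactive components of $f$ by constants, which does not change $H_f$. By concavity, $s\le C\omega_j(s)$ on $[0,\pi]$. So the moduli of $\Phi_f$ and $\Psi_f$ are at most $C\sum_{j\text{ active}}\omega_j$ there. Corollary~\ref{cor:dini} and \eqref{eq:vp} give the upper bound in (a), and $H_f\in\AD$.

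\emph{Sensitivity to an active component.} Fix an active $j$ and put
\[
R_f(t)=\partial_j\psi(t,f(t))-H_f(t)\,\partial_j\phi(t,f(t)).
\]
The map $f\mapsto R_f$ is continuous into $L^2$. Along a segment $f^\tau=f+\tau(f'-f)$ in $\F$, the operator in \eqref{eq:wh} is invertible and polynomial in $\tau$. So $H_{f^\tau}$ and $R_{f^\tau}$ are real analytic in $\tau\in[0,1]$. If only the $j$-th component varies, \eqref{eq:diff} gives
\[
\frac{d}{d\tau}H_{f^\tau}=\WF\big(\Phi_{f^\tau},(f'_j-f_j)R_{f^\tau}\big).
\]
Since $j$ is active, $R_f\ne0$ for some $f$. By analyticity along the segments ending at this $f$, the open set $\{f:R_f\ne0\}$ is dense in $\F$.

\emph{A test perturbation.} Let $f$ be regular with margin $\kappa$ and $R_f\ne0$. Then $R_f$ is continuous, and after a translation $|R_f(0)|=\|R_f\|_\infty$. Take a Dini modulus $\nu\le\kappa\omega_j$ and a small $a>0$. Put
\[
b(t)=\nu(\min\{t,a-t\})\,\e_j\quad(0\le t\le a),\qquad\sigma=\int_0^a\nu(s)\,\frac{ds}s,
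\]
with $b=0$ on the rest of the period. Then $\omega_b\le\nu$ and $f+b\in\F$. By concavity, $\|b\|_\infty\le\sigma$ and $\sigma/2\le\int_0^a|b(t)|\,dt/t\le\sigma$. For $x=f(0)$ and $h=H_f(0)$ we have
\[
\big|P_{x,h}(b(t))-|b(t)|\,R_f(0)\big|\le C_f\,\omega_j(a)\,|b(t)|,
\]
where $C_f$ denotes constants which may also depend on $f$. So Lemma~\ref{lem:block}(i) and (iii) provide $c_1,\sigma_1>0$, depending only on the model, and $a_f>0$ such that
\[
|H_{f+b}(0)-H_f(0)|\ge c_1\sigma\|R_f\|_2\qquad\text{if }\sigma\le\sigma_1\text{ and }a\le a_f .
\]
On the other hand, $X=H_{f+b}-H_f$ satisfies $\|X\|_2\le C_f\,\sigma\sqrt a$, by \eqref{eq:diff} and \eqref{eq:shift}. Also $|V_NX(0)|\le\sqrt{2N}\,\|X\|_2$. As $X$ is continuous, we conclude that
\begin{equation}\label{eq:test}
E_N(H_{f+b})+E_N(H_f)\ge|X(0)-V_NX(0)|\ge\sigma\big(c_1\|R_f\|_2-C_f\sqrt{Na}\,\big).
\end{equation}

\emph{Lower bound in (a).} Fix one such $f$, and take $\nu=\kappa\omega_j$ and $a=\gamma/N$. Here $\gamma\in(0,1)$ is fixed so small that the bracket in \eqref{eq:test} is positive. By concavity, $\sigma=\kappa\Omega_j(\gamma/N)\ge\kappa\gamma\,\Omega_j(1/N)$. For large $N$ we have $\sigma\le\sigma_1$ and $a\le a_f$. Then \eqref{eq:test} and \eqref{eq:vp} show that the worst-case error is at least $c\,\Omega_j(1/N)$. This holds for each active $j$, which completes (a).

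\emph{Part (b).} Let $j$ be active with a modulus $\omega_j$ that is not a Dini modulus. For positive integers $N$ and $n$, consider the closed sets
\[
\mathcal Y_{N,n}=\Big\{f\in\F:\ \|R_f\|_2\ge\frac1n,\ \ E_N(H_f)\le\frac{c_1\sigma_1}{3n}\Big\}.
\]
Suppose that one of them has an interior point. Then it has a regular interior point $f$. For each small $a$ we can choose $\Lambda>0$ so that $\nu(s)=\min\{\kappa\omega_j(s),\Lambda s\}$ gives $\sigma=\sigma_1$. Since $\|b\|_\infty\le\omega_j(a)$, the function $f+b$ lies in $\mathcal Y_{N,n}$ for small $a$. As $a\to0$, this contradicts \eqref{eq:test}. So every $\mathcal Y_{N,n}$ is nowhere dense.

If $H_f\in\AD$, then $E_N(H_f)\to0$. Such an $f$ lies either in the nowhere dense set $\{R_f=0\}$ or in some $\mathcal Y_{N,n}$. This proves (b).
\end{IEEEproof}

\section{Conclusions}

For the uniformly positive, polynomially parametrized spectra of Section~\ref{sec:model}, stability and FIR approximability of the Wiener filter have different exact thresholds. A class is uniformly stable precisely when the zero-forcing system \eqref{eq:zf} has bounded solutions. Depending on how the spectra are coupled, this may impose no condition on a given modulus, the Dini condition, or the Dini condition for any integer power of it. FIR approximation of the whole class requires the Dini condition for every component which influences the filter, and the Dini integrals up to $1/N$ then give the order of the worst-case error. Input spectra with zeros, and stability in the bounded-input bounded-output norm, are not covered by these results.

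\end{document}
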